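# STABILITY OF THE LOG-SOBOLEV INEQUALITY ON GRAPHS OF SLOW GROWTH: WHEN THE METROPOLIS ALGORITHM BEATS IMPORTANCE SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a reversible single-site chain for $d$ finite-valued spins on a graph of bounded degree, with local rates bounded below and log-Sobolev constant of order $1/d$. Its stationary distribution is to be corrected by an interaction of strength $\varepsilon$ per site. Importance sampling tolerates $\varepsilon$ of order $d^{-1/2}$, and in general no more. We prove that on graphs of subexponential growth the Metropolis chain keeps the log-Sobolev constant, up to a constant factor, for all $\varepsilon$ below a threshold independent of $d$. Nothing is assumed about boundary conditions, conditioned measures or monotonicity, and the correction may have unbounded range. In contrast, for every exponential growth rate and every $\delta\in(0,1/2)$, there are examples in which a field of strength $d^{-1/2+\delta}$ makes the Metropolis chain take stretched exponential time.

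## 1. Introduction

Let $V$ be the vertex set of a graph with $d$ vertices and degrees at most $\Delta$, and write $B(v,r)$ for its balls. Put $\mathcal X=\mathbb Z_q^V$. A *move* is a vector $m\in\mathcal X$ with exactly one nonzero coordinate, at the site $v(m)$. Call a Markov chain *local* if it has the form

$$K=\frac1d\sum_{v\in V}K_v,\tag{1.1}$$

where $K_v$ changes only the spin at $v$, every $K_v$ is reversible for the same probability $\sigma$, and each transition probability $k_m(x)=K_{v(m)}(x,x+m)$ is at least $1/\kappa$ and depends only on the spins in $B(v(m),1)$. The Gibbs sampler of a bounded finite-range interaction is local, once interacting sites are joined by edges.

We can run $K$, but the quantity of interest is $\mu=\pi(f)$, where

$$\pi=w\sigma,\qquad w=\frac{e^H}{\sigma(e^H)},\qquad H=\sum_{\emptyset\ne X\subset V}\Phi_X .\tag{1.2}$$

Here $\Phi_X$ is a real function of the spins in $X$. The error per site is measured by $\|\Phi\|=\|\Phi\|_1$, where

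$$\|\Phi\|_\lambda=\max_v\sum_{X\ni v}e^{\lambda|X|}\|\Phi_X\|_\infty .\tag{1.3}$$

The sets $X$ need not be connected or have bounded diameter. External fields, errors in the temperature and mean-field terms are all allowed.

*Metropolis.* Propose $y$ from $K(x,\cdot)$ and accept it with probability $\min(1,e^{H(y)-H(x)})$. This defines a chain $M$ that is reversible for $\pi$. A stationary run $Y_1,\dots,Y_N$ of $M$ gives the estimate $\hat\mu_M=N^{-1}\sum_i f(Y_i)$.

*Importance sampling.* A stationary run $X_1,\dots,X_N$ of $K$ gives the estimate $\hat\mu_I=N^{-1}\sum_i w(X_i)f(X_i)$.

Bassetti and Diaconis [3, Section 3] compared these estimates for product measures on the hypercube, where both chains can be diagonalized. For the number of ones, the Metropolis variance stays polynomial in $d$ when the error per coordinate is fixed. The importance sampling variance explodes unless the error is of order $d^{-1/2}$. They offered the example as a model for high-dimensional problems in which the available chain is nearly correct. We ask how far the model can be trusted. If all we know is that $K$ is a good chain, must $M$ be one too?

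For a reversible chain $P$ with stationary distribution $p$ and Dirichlet form $\mathcal E_P$, the log-Sobolev constant is

$$\alpha(P)=\inf_{f\ge0}\frac{\mathcal E_P(\sqrt f,\sqrt f)}{\operatorname{Ent}_p(f)},\qquad \operatorname{Ent}_p(f)=p(f\log f)-p(f)\log p(f).$$

One has $\operatorname{gap}(P)\ge2\alpha(P)$, and the lazy version of $P$ mixes in $O(\alpha(P)^{-1}\log\log(1/\min p))$ steps [9]. By the spectral theorem, a stationary run satisfies

$$\operatorname{Var}\Big(\frac1N\sum_{i=1}^N f(Z_i)\Big)\le\frac{2\operatorname{Var}_p(f)}{N\operatorname{gap}(P)}\le\frac{\operatorname{Var}_p(f)}{N\alpha(P)}.\tag{1.4}$$

For a local chain the best possible order of $\alpha$ is $1/d$. Outside Section 6, the letters $c$ and $C$ denote positive constants that depend only on $q,\kappa,\Delta$.

**THEOREM 1.1.** *There are $c$ and $C$ with the following property. Let $K$ be local, let $A,G\ge1$, and suppose that*

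$$\alpha(K)\ge\frac1{Ad},\qquad |B(v,r)|\le Ge^{cr/A}\quad\text{for all } v,r.$$

*If $\|\Phi\|\le c\,(AG)^{-24}$, then*

$$\alpha(M)\ge\frac1{CAd}.$$

*In particular, $\operatorname{Var}(\hat\mu_M)\le CAd\operatorname{Var}_\pi(f)/N$ for all $f$ and $N$, and the lazy Metropolis chain mixes in $O(Ad\log d)$ steps.*

If the balls obey a fixed subexponential bound, then for each $A$ the growth hypothesis holds with $G$ independent of $d$. On $\mathbb Z^k$ one can take $G=O(A^k)$, so the permitted error is a power of $1/A$. The exponent $24$ has not been optimized.

The corresponding scale for importance sampling is $d^{-1/2}$, whatever the growth of the graph. This follows from standard arguments.

**PROPOSITION 1.2.** *Let $K$ be local, with $\alpha(K)\ge1/(Ad)$ and $A\ge1$.*

(a) *If $\|\Phi\|^2\le1/(12Aqd)$, then $\operatorname{Var}(\hat\mu_I)\le2Ad\|f\|_\infty^2/N$ and $\alpha(M)\ge1/(CAd)$.*

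(b) *If $H(x)=\varepsilon\,\#\{v:x_v=0\}$ with $0<\varepsilon\le1$, there is an indicator function $f$ for which $\mu\ge1-e^{-cd\varepsilon^2}$, while $\hat\mu_I=0$ with probability at least $1-Ne^{-cd\varepsilon^2}$.*

So the exponential separation found in [3] occurs for every local chain with $\alpha(K)$ of order $1/d$ on a graph of subexponential growth. No class of graphs defined by an exponential growth rate has this property. In such a class, the worst-case tolerance of the Metropolis algorithm has the same exponent as that of importance sampling.

**THEOREM 1.3.** *Let $\omega>0$ and $0<\delta<1/2$. There are constants $\Delta,\kappa,A,G$ and, for infinitely many $d$, a local chain with $q=2$ and an external field $\Phi$ such that*

$$\alpha(K)\ge\frac1{Ad},\qquad |B(v,r)|\le Ge^{\omega r},\qquad\|\Phi\|\le d^{-1/2+\delta},$$

*but $\operatorname{gap}(M)\le\exp(-d^{\delta/2})$. For some $f$ with $|f|\le1$, the error $|\hat\mu_M-\mu|$ equals $1$ with probability at least $1-N\exp(-d^{\delta/2})$.*

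The general comparison of the two estimates by Franks and Vihola [12] loses a factor $\max w$, and the perturbation lemma of Holley and Stroock [13] loses $\max w/\min w$. For a fixed error per site, both are typically exponential in $d$. Kim and Rao [14] give tail conditions under which a Metropolis chain inherits a positive gap. Aida and Shigekawa [1] treat perturbations of diffusions with bounded Euclidean gradient, which corresponds to the scale of Proposition 1.2(a). Part (b) agrees with the sample size theory of Chatterjee and Diaconis [6].

Errors of fixed size per site have been treated under further hypotheses. On $\mathbb Z^k$, a log-Sobolev inequality that is uniform in the volume and the boundary condition is equivalent to strong spatial mixing [16], [23]. That condition can be checked in a finite box, so it survives small short-range perturbations. In the plane, weak mixing implies it for squares [17]. Crawford and De Roeck [7] prove stability of exponential ergodicity for attractive systems. Cubitt, Lucia, Michalakis and Pérez-García [8] show that rapid mixing makes local expectations stable. For recent work on the quantum problem, see [19], [21]. Theorem 1.1 assumes one inequality for one measure. It does not require translation invariance, and its hypothesis need not survive conditioning (Example 6.2).

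The proof runs the base chain on the weight $w$. Section 2 shows that a systematic sweep forgets local information. Section 3 deduces that the logarithm of the smoothed weight tends to zero together with its second differences. This step uses a quadratically convergent iteration in the manner of Kolmogorov. Section 4 turns the smoothing into a transport between $\sigma$ and $\pi$. The transport is a discrete relative of the heat-flow map of Kim and Milman [15]; see also [4], [10]. Sections 5 and 6 prove Proposition 1.2 and Theorem 1.3.

## 2. Entropy computation

In Sections 2–5, $K$ is local, $\alpha(K)\ge1/(Ad)$ and $A\ge1$. Write $\nabla_mf(x)=f(x+m)-f(x)$, and let $Y^r$ be the set of sites within distance $r$ of $Y$. For a function, $\|\cdot\|$ is the supremum norm. For a probability $\nu$ and $f\ge0$, put

$$I_{\nu,m}(f)=\nu\big((\nabla_m\sqrt f)^2\big),\qquad I_\nu(f)=\sum_mI_{\nu,m}(f).$$

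Let $\Lambda(\nu)$ be the least constant such that $\operatorname{Ent}_\nu(f)\le\Lambda(\nu)I_\nu(f)$ for all $f\ge0$.

Detailed balance gives $\sigma(x+m)/\sigma(x)=k_m(x)/k_{-m}(x+m)$. Hence

$$\|\nabla_m\log\sigma\|\le\log\kappa,\quad\text{and }\nabla_m\log\sigma\text{ depends only on }B(v(m),1).\tag{2.1}$$

Also $\|\nabla_mH\|\le\|\Phi\|$. If $\|\Phi\|\le1$, comparing Dirichlet forms gives

$$\Lambda(\sigma)\le\frac A2,\qquad \alpha(M)\ge\frac1{2e\kappa d\,\Lambda(\pi)}.\tag{2.2}$$

The following estimate will be used twice.

**LEMMA 2.1.** *Let $B_tf=\sum_mb_m(t,\cdot)\nabla_mf$, with rates $b_m\ge0$ that are piecewise continuous in $t$. Suppose that functions $f_t>0$ and probabilities $\nu_t$ satisfy*

$$\partial_tf_t=B_tf_t,\qquad\partial_t\nu_t=-\nu_tB_t,\qquad \nu_t(x+n)\le e\kappa\,\nu_t(x)$$

*for all $x$ and all moves $n$. Then $I_n(t)=I_{\nu_t,n}(f_t)$ satisfies*

$$I_n'\le C\sum_m\|\nabla_nb_m\|\,(I_n+I_m).$$

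*Proof.* The function $\Psi(a,b)=(\sqrt a-\sqrt b)^2$ is jointly convex. Put $\Gamma_n(x)=\Psi(f_t(x),f_t(x+n))$, so that $I_n'=\nu_t(\partial_t\Gamma_n-B_t\Gamma_n)$. Fix $x$ and $n$, and write

$$b_m(x)=a_m+e_m,\qquad b_m(x+n)=a_m+e_m',$$

where $a_m$ is the smaller of the two rates. Then $e_m+e'_m\le\|\nabla_nb_m\|$. A convex function lies above its tangent planes, so

$$\begin{aligned}\partial_t\Gamma_n(x)\le\sum_m\Big\{&a_m\nabla_m\Gamma_n(x)+e_m\big[\Psi(f_t(x+m),f_t(x+n))-\Gamma_n(x)\big]\\&+e_m'\big[\Psi(f_t(x),f_t(x+n+m))-\Gamma_n(x)\big]\Big\}.\end{aligned}$$

Subtract $B_t\Gamma_n(x)=\sum_m(a_m+e_m)\nabla_m\Gamma_n(x)$ and discard the nonpositive terms. Since $\Psi(a,b)\le2\Psi(a,z)+2\Psi(z,b)$, we obtain

$$(\partial_t-B_t)\Gamma_n(x)\le2\sum_m\|\nabla_nb_m\|\big[\Gamma_n(x)+\Gamma_m(x)+\Gamma_m(x+n)\big].$$

Integrate against $\nu_t$, using the ratio bound for the last term. □

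Partition $V$ into $\chi=\Delta+1$ independent sets $V_0,\dots,V_{\chi-1}$. For integer $j$ and $t\in[j,j+1)$, call the sites of $V_{j\bmod\chi}$ and their moves *active*, and put

$$L_t=\sum_{v\text{ active}}(K_v-I).$$

Define Markov operators $S_{s,t}$ by $\partial_tS_{s,t}=L_tS_{s,t}$ and $S_{s,s}=I$. A *sweep* runs each of the $\chi$ generators for one unit of time, in some order.

Active sites evolve independently while their neighbors are frozen. The effect of one generator can therefore be simulated by attaching an independent uniform variable to each site. The new spin at $v$ is a function of that variable and the old spins in $B(v,1)$. Composing these steps gives a finite-range property:

**(F)** If $s$ is an integer, a sample $\xi$ from $S_{s,t}(x,\cdot)$ can be built from independent random variables attached to the sites, so that $\xi_v$ depends only on these variables and on $x$ within distance $\lceil t\rceil-s$ of $v$.

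**PROPOSITION 2.2.** *There is $\gamma=c/A\in(0,1]$ such that the following holds. If $s<t$ are multiples of $\chi$ and $\varphi$ depends only on the spins in $Y$, then*

$$\|S_{s,t}\varphi-\sigma(\varphi)\|\le C\,|Y^{t-s}|\,e^{-\gamma(t-s)}\|\varphi\|.$$

*Proof.* We first show that a sweep, in any order, contracts entropy. This is an entropy analogue of the detectability lemma [2]. Let $f_t>0$, $0\le t\le\chi$, evolve under the sweep, and let $i(t)$ be the active class. Put

$$J_j(t)=\sum_{v(m)\in V_j}I_{\sigma,m}(f_t),\qquad E_0=\operatorname{Ent}_\sigma(f_0)-\operatorname{Ent}_\sigma(f_\chi).$$

Since $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$,

$$-\frac{d}{dt}\operatorname{Ent}_\sigma(f_t)=\frac12\sum_{m\text{ active}}\sigma\big(k_m\nabla_mf_t\,\nabla_m\log f_t\big)\ge\frac2\kappa J_{i(t)}(t).$$

Thus $\int_0^\chi J_{i(t)}(t)\,dt\le\kappa E_0/2$. In particular, for each $j$ we have $J_j\le\kappa E_0/2$ at some time when $V_j$ is active.

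Lemma 2.1, with $\nu_t=\sigma$ and the active rates $k_m$, gives $J_j'\le C(J_j+J_{i(t)})$. Gronwall's inequality, started at the time just found, gives $J_j(\chi)\le CE_0$. By (2.2), $\operatorname{Ent}_\sigma(f_\chi)\le CAE_0$. Rearranging,

$$\operatorname{Ent}_\sigma(f_\chi)\le e^{-2\gamma\chi}\operatorname{Ent}_\sigma(f_0)\tag{2.3}$$

with $\gamma=c/A$. This extends to $f_0\ge0$ by continuity.

The remaining step, from entropy decay to uniform convergence, is in the spirit of [24]. Fix $x$, and let $f$ be the density with respect to $\sigma$ of $\sigma$ conditioned to agree with $x$ on $Y^{t-s}$. By (2.1), $\operatorname{Ent}_\sigma(f)\le|Y^{t-s}|\log(q\kappa)$. By (F),

$$S_{s,t}\varphi(x)=\sigma(f\,S_{s,t}\varphi)=\sigma(\varphi\,S_{s,t}^*f).$$

The adjoint $S^*_{s,t}$ is a product of $(t-s)/\chi$ sweeps in reverse order. Now apply (2.3) and Pinsker's inequality, $\sigma|S_{s,t}^*f-1|\le(2\operatorname{Ent}_\sigma(S_{s,t}^*f))^{1/2}$. □

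From now on, $\gamma$ is the constant of Proposition 2.2.

## 3. Smoothing the weights

Put

$$H_t=\log S_{0,t}e^H,\qquad h(t)=\max_n\Big(\|\nabla_nH_t\|+\sum_m\|\nabla_m\nabla_nH_t\|\Big).$$

The oscillation of $H$ may be of order $d$. The next bound does not involve $d$.

**PROPOSITION 3.1.** *Suppose that $|B(v,r)|\le g(r):=Ge^{\gamma r/100}$ for all $v,r$, and that $\varepsilon=\|\Phi\|\le c(AG)^{-24}$. Then*

$$\sup_th(t)+\int_0^\infty h(t)\,dt\le C(AG)^3\varepsilon .$$

We need a bound on joint cumulants due to Féray, Méliot and Nikeghbali [11, Chapter 9]. Its short proof is included.

**LEMMA 3.2.** *Let $Z_1,\dots,Z_p$ be bounded random variables. Let $\mathcal G$ be a graph on $\{1,\dots,p\}$ such that any two disjoint subfamilies with no edge between them are independent. If $\mathcal G$ has $\tau(\mathcal G)$ spanning trees, then*

$$|\operatorname{cum}(Z_1,\dots,Z_p)|\le2^{p-1}\tau(\mathcal G)\prod_i\|Z_i\|_\infty .$$

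*Proof.* Write $\langle J\rangle=E\prod_{i\in J}Z_i$. Then

$$\langle J\rangle=\sum_{\mathcal P}\prod_{B\in\mathcal P}\langle B\rangle\sum_F(-1)^{|F|},$$

where $\mathcal P$ runs over partitions of $J$ into connected blocks and $F$ runs over sets of edges joining different blocks. Indeed, the inner sum vanishes unless $\mathcal P$ is the partition into components.

Group the terms by the components that $\mathcal P$ and $F$ generate together. By uniqueness in the moment–cumulant formula, the cumulant is the same sum for $J=\{1,\dots,p\}$, restricted to those $F$ that connect all the blocks. By deletion and contraction, the restricted inner sum is at most $\tau(\mathcal G/\mathcal P)$ in absolute value.

A spanning tree of the multigraph $\mathcal G/\mathcal P$, together with a fixed spanning tree of each block, gives a spanning tree of $\mathcal G$ with a marked subset of edges. This marked tree determines both $\mathcal P$ and the tree of $\mathcal G/\mathcal P$. Hence $\sum_{\mathcal P}\tau(\mathcal G/\mathcal P)\le2^{p-1}\tau(\mathcal G)$. □

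An *expansion at time $t$* is a family $\Phi^t=(\Phi^t_X)$ such that $\Phi_X^t$ depends only on the spins in $X^{\lceil t\rceil}$ and $H_t-\sum_X\Phi_X^t$ is constant. Its norms are defined by (1.3). The exponential weight involves only the index set $X$, so it is unaffected by the growth of the support.

**LEMMA 3.3.** *Suppose that $|B(v,r)|\le g(r)$ for all $v,r$. Let $s<t$ be multiples of $\chi$, and let $\Phi^s$ be an expansion at time $s$ with $\|\Phi^s\|_\lambda\le a$. Let $0<\eta<\lambda$ and suppose that $16g(2t)a\le\eta$.*

(a) *At every time in $[s,t]$ there is an expansion whose $(\lambda-\eta)$-norm is at most $2a$.*

(b) *At time $t$ there is an expansion with*

$$\|\Phi^t\|_{\lambda-\eta}\le\frac{C_1g(2t)}{\eta}\big(e^{-\gamma(t-s)}+a\big)a,$$

*where $C_1\ge16$ depends only on $q,\kappa,\Delta$.*

*Proof.* Fix $u\in[s,t]$ and write $g=g(2t)$. Let $\xi$ have law $S_{s,u}(x,\cdot)$, and put $Z_X=\Phi_X^s(\xi)$. Up to a constant, $H_u(x)=\log E\exp\sum_XZ_X$. Define

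$$\Theta_X(x)=\sum_{p\ge2}\frac1{p!}\sum_{X_1\cup\dots\cup X_p=X}\operatorname{cum}(Z_{X_1},\dots,Z_{X_p}).$$

By (F), every term depends only on $x$ in $X^{\lceil u\rceil}$. Also by (F), Lemma 3.2 applies with $i$ joined to $j$ whenever $\operatorname{dist}(X_i,X_j)\le2t$.

We bound the contribution of order $p$ to $\|\Theta\|_{\lambda-\eta}$ at a site $v$. Use $|X|\le\sum|X_i|$, choose a spanning tree, and root it at an index $i$ with $v\in X_i$. Then sum over the sets, starting from the leaves. Each child of $X_j$ must contain one of the at most $g|X_j|$ sites of $X_j^{2t}$. A vertex with $k$ children therefore contributes at most

$$g^k\max_{v'}\sum_{X\ni v'}|X|^ke^{(\lambda-\eta)|X|}\|\Phi_X^s\|\le k!\,(g/\eta)^ka .$$

Let $k_j$ be the number of children of $j$. The sum of $\prod_jk_j!$ over rooted labelled trees counts labelled plane trees, and so is at most $p!\,4^{p-1}$. The contribution of order $p$ is thus at most $a(8ga/\eta)^{p-1}$. Summing over $p\ge2$ gives

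$$\|\Theta\|_{\lambda-\eta}\le16ga^2/\eta\le a.\tag{3.1}$$

The same estimate shows that the cumulant series of $\sum_XZ_X$ has radius of convergence at least $2$. Its exponential agrees with the entire function $E\exp(z\sum_XZ_X)$ near zero, and hence at $z=1$. Therefore $(S_{s,u}\Phi^s_X+\Theta_X)$ is an expansion at time $u$. This proves (a).

For $u=t$, subtract the constant $\sigma(\Phi_X^s)$ from each term. Proposition 2.2, with $Y=X^s$, gives

$$\|S_{s,t}\Phi_X^s-\sigma(\Phi^s_X)\|\le Cg|X|e^{-\gamma(t-s)}\|\Phi_X^s\|.$$

Since $|X|e^{-\eta|X|}\le1/\eta$, this and (3.1) prove (b). □

*Proof of Proposition 3.1.* Put $Q(t)=C_1t\,g(2t)$. Let $T$ be the least multiple of $\chi$ such that $T\ge8\chi$ and $e^{\gamma T/24}\ge100C_1G/\gamma$. Since $t\le(50/\gamma)e^{\gamma t/50}$,

$$2Q(t)\le e^{\gamma t/12}\qquad(t\ge T).\tag{3.2}$$

Moreover $e^{\gamma T}\le C(AG)^{24}$. Choosing $c$ small, we may assume that $\varepsilon\le e^{-\gamma T}$.

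Set $t_0=0$ and $t_1=T$, and choose multiples of $\chi$ with

$$\tfrac43t_k\le t_{k+1}\le\tfrac32t_k\qquad(k\ge1).$$

Set $\lambda_0=1$ and $\lambda_{k+1}=\lambda_k-1/t_{k+1}$. Then $\lambda_k\ge1-4/T\ge1/2$. We claim that there are expansions with

$$\|\Phi^{t_k}\|_{\lambda_k}\le\varepsilon_k:=\varepsilon e^{-\gamma t_k/4}.\tag{3.3}$$

This holds for $k=0$. To pass from $k$ to $k+1$, apply Lemma 3.3 with $a=\varepsilon_k$ and $\eta=1/t_{k+1}$. Its hypothesis holds if $Q(t_{k+1})\varepsilon_k\le1$.

For $k=0$ the hypothesis follows from (3.2), and the new norm is at most

$$2Q(T)e^{-\gamma T}\varepsilon\le\varepsilon_1 .$$

For $k\ge1$ we have

$$2Q(t_{k+1})\le e^{\gamma t_k/8},\qquad e^{-\gamma(t_{k+1}-t_k)}+\varepsilon_k\le2e^{-\gamma t_k/4}.$$

So the hypothesis holds again, and the new norm is at most $\varepsilon e^{-3\gamma t_k/8}\le\varepsilon_{k+1}$. This proves (3.3).

Now let $t\in[t_k,t_{k+1}]$ and $r=t_{k+1}$. Lemma 3.3(a) gives an expansion with $\|\Phi^t\|_{1/2}\le2\varepsilon_k$. A term $\Phi^t_X$ is affected by a move $n$ only if $X$ meets $B(v(n),r)$, and it is affected by at most $q\,g(r)|X|$ moves altogether. Hence

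$$h(t)\le Cg(t_{k+1})^2\varepsilon_k .$$

By (3.2), $r\,g(r)^2=G\,r\,g(2r)\le Ge^{\gamma r/12}$. Both $\sup h$ and $\int h$ are therefore at most

$$C\sum_{k\ge0}t_{k+1}g(t_{k+1})^2\varepsilon_k\le CG\varepsilon\Big(e^{\gamma T/12}+\sum_{k\ge1}e^{-\gamma t_k/8}\Big)\le C(AG)^3\varepsilon .$$

The last series is bounded because $\gamma T\ge1$ and the $t_k$ grow geometrically. □

## 4. The Metropolis chain

Call $f>0$ *$R$-regular* if $f(x+m)\le Rf(x)$ for all $x$ and $m$. We first show that only regular test functions matter, with $R$ independent of $d$. The idea of proving regularity of log-Sobolev extremals appears in Salez and Youssef [22].

**PROPOSITION 4.1.** *Let $\|\Phi\|\le1$. There is $R\ge1$, depending only on $q,\kappa,\Delta$, with the following property. If $a\ge1$ and $\operatorname{Ent}_\pi(f)\le aI_\pi(f)$ for all $R$-regular $f$, then $\Lambda(\pi)\le Ca$.*

*Proof.* By (2.1) and (1.3), there is a constant $b=b(q,\kappa,\Delta)$ such that

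$$\|\nabla_n\log\pi\|+\sum_m\|\nabla_m\nabla_n\log\pi\|\le b\qquad\text{for all }n.$$

For $u\ge0$ put

$$\mathcal D(u)=\sum_{x,m}\sqrt{\pi(x)\pi(x+m)}\,(\nabla_mu(x))^2 .$$

This is within a factor $e^{b/2}$ of $I_\pi(u^2)$. Put $a'=e^{b/2}a$, and let $u$ minimize $a'\mathcal D(u)-\operatorname{Ent}_\pi(u^2)$ subject to $u\ge0$ and $\pi(u^2)=1$. It suffices to show that $u^2$ is $R$-regular. The minimum is then nonnegative, and so $\Lambda(\pi)\le e^ba$.

The minimizer is positive. Otherwise it vanishes at some $x$ and is positive at some $x+m$. Raising $u(x)$ to a small $s>0$ lowers $\mathcal D$ by an amount of order $s$, while the entropy and the normalization change by $O(s^2\log(1/s))$.

Put $y=u\sqrt\pi$ and $U(x)=\sum_m\sqrt{\pi(x+m)/\pi(x)}$. Then

$$\mathcal D(u)=2\sum_xU(x)y(x)^2-2\sum_{x,m}y(x)y(x+m),$$

and the Lagrange equation is

$$\sum_m\frac{y(x+m)}{y(x)}=U(x)-\frac1{2a'}\log\frac{y(x)^2}{\pi(x)}+\text{constant}.\tag{4.1}$$

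Choose $x$ and $n$ to maximize $\rho=y(x+n)/y(x)$, and note that $\rho\ge1$. Subtract (4.1) at $x+n$ from (4.1) at $x$.

On the left, a move $m$ with $v(m)\neq v(n)$ contributes a nonnegative amount, because $y(x+m+n)\le\rho\,y(x+m)$. Let $Y$ be the sum of $y$ over the $q$ states that agree with $x$ away from $v(n)$. The moves at $v(n)$ together contribute

$$\frac Y{y(x)}-\frac Y{y(x+n)}\ge\rho-1 .$$

On the right, $|U(x)-U(x+n)|\le be^{b/2}/2$, and the logarithmic term contributes at most $\log\rho+b/2$.

Thus $\rho-1-\log\rho\le be^{b/2}$, so $\rho\le\rho_0(b)$. It follows that $u^2=y^2/\pi$ is $R$-regular with $R=\rho_0^2e^b$. □

**PROPOSITION 4.2.** *Let $R$ be as in Proposition 4.1. There is $c_2>0$, depending only on $q,\kappa,\Delta$, such that if $\sup h+\int_0^\infty h\le c_2$, then every $R$-regular $f$ satisfies*

$$\operatorname{Ent}_\pi(f)\le(2\Lambda(\sigma)+1)\,I_\pi(f).$$

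*Proof.* Take $c_2\le1$. Put $w_t=S_{0,t}w$ and $\pi_t=w_t\sigma$. Define

$$b_m(t,x)=k_m(x)\big(e^{\nabla_mH_t(x)}-1\big)_+$$

for active $m$, and $b_m=0$ otherwise. Let $B_t$ be the corresponding generator. For active $m$ we have $\pi_t(x)b_m(t,x)=\sigma(x)k_m(x)(\nabla_mw_t(x))_+$. Detailed balance therefore gives

$$(\pi_tB_t)(x)=\sum_{m\text{ active}}\sigma(x)k_m(x)\big[(-\nabla_mw_t(x))_+-(\nabla_mw_t(x))_+\big]=-\partial_t\pi_t(x).$$

Since $h\le1$, we have $\|b_m\|\le e\,h(t)$ and

$$\|\nabla_nb_m\|\le e\|\nabla_n\nabla_mH_t\|+e\,h(t)\,\mathbf 1\{v(n)\in B(v(m),1)\}.$$

Thus a function $\beta(t)=Ch(t)$ bounds all the rates, and all the row and column sums of the matrix $(\|\nabla_nb_m\|)$.

Solve $\partial_tf_t=B_tf_t$ with $f_0=f$. Then $f_t$ stays between $\min f$ and $\max f$, and $\pi_t(f_t)$ is constant. We follow three quantities along this evolution.

*The gradient.* Put $I(t)=I_{\pi_t}(f_t)$. Summing Lemma 2.1 over $n$ gives $I'\le C\beta I$. If $c_2$ is small, then

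$$I(t)\le2I_\pi(f)\qquad\text{for all }t.\tag{4.2}$$

*The regularity.* The function $u=\log f_t$ satisfies $\partial_tu=\sum_mb_m(e^{\nabla_mu}-1)$. Put $r(t)=\max_{x,n}\nabla_nu(x)$. At a maximizing pair $(x,n)$, every move $m$ satisfies

$$\nabla_mu(x+n)-\nabla_mu(x)=\nabla_nu(x+m)-\nabla_nu(x)\le0 .$$

Hence, for almost every $t$,

$$r'(t)\le\sum_m\nabla_nb_m(x)\,\big(e^{\nabla_mu(x)}-1\big)\le\beta(t)e^{r(t)}.$$

So $e^{-r(t)}\ge1/R-\int_0^\infty\beta$. Choose $c_2$ so that $\int_0^\infty\beta\le1/(16R)$. Then every $f_t$ is $2R$-regular.

*The entropy.* Differentiation gives

$$-\frac d{dt}\operatorname{Ent}_{\pi_t}(f_t)=\sum_{x,m}\pi_t(x)b_m(t,x)\Big[f_t(x+m)\log\frac{f_t(x+m)}{f_t(x)}-\nabla_mf_t(x)\Big].$$

The bracket is at most $(\nabla_mf_t)^2/f_t$. By regularity, this is at most $8R(\nabla_m\sqrt{f_t})^2$. Integrating and using (4.2),

$$\operatorname{Ent}_\pi(f)\le\operatorname{Ent}_{\pi_t}(f_t)+I_\pi(f).\tag{4.3}$$

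Let $t\to\infty$ through multiples of $\chi$. Proposition 2.2, with $Y=V$, shows that $\pi_t\to\sigma$. Along a subsequence, $f_t$ converges to some $f_\infty$. By (4.2),

$$\operatorname{Ent}_\sigma(f_\infty)\le\Lambda(\sigma)I_\sigma(f_\infty)\le2\Lambda(\sigma)I_\pi(f).$$

Together with (4.3), this proves the proposition. □

*Proof of Theorem 1.1.* Choose $c$ so that $c/A\le\gamma/100$, Proposition 3.1 applies, and its bound is at most $c_2$. Proposition 4.2 and (2.2) give $\operatorname{Ent}_\pi(f)\le2A\,I_\pi(f)$ for all $R$-regular $f$. Proposition 4.1 gives $\Lambda(\pi)\le CA$, and (2.2) gives the bound on $\alpha(M)$. The variance bound is (1.4). The mixing bound follows because $\min\pi\ge(eq\kappa)^{-d}$. □

## 5. Importance sampling

*Proof of Proposition 1.2.* Write $\psi(s)=\log\sigma(e^{sH})$.

(a) Put $\varepsilon=\|\Phi\|$ and $a=Aqd\varepsilon^2\le1/12$. For $|s|\le2$, (2.2) gives

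$$\operatorname{Ent}_\sigma(e^{sH})\le Aqd\,(e^{|s|\varepsilon/2}-1)^2\sigma(e^{sH})\le as^2\sigma(e^{sH}).$$

This says that $(\psi(s)/s)'\le a$. Integrating, as in Herbst's argument, gives $0\le\psi(s)-s\sigma(H)\le as^2$. Therefore

$$\sigma(w^2)\le e^{4a}\le2,\qquad\sigma(1/w)\le e^{2a}.$$

The variance bound follows from (1.4), applied to $wf$.

For the Metropolis chain, let $f\ge0$ with $\pi(f)=1$. The variational formula for entropy gives

$$\operatorname{Ent}_\pi(f)=\operatorname{Ent}_\sigma(fw)+\sigma\big(fw\log(1/w)\big)\le2\operatorname{Ent}_\sigma(fw)+2a .$$

The product rule for differences gives $I_\sigma(fw)\le2eI_\pi(f)+2qd\varepsilon^2$. By (2.2) and homogeneity, every $f\ge0$ satisfies

$$\operatorname{Ent}_\pi(f)\le6A\,I_\pi(f)+\tfrac13\pi(f).\tag{5.1}$$

If the support of $f$ has probability at most $1/2$, then $\operatorname{Ent}_\pi(f)\ge\pi(f)\log2$. In that case (5.1) gives $\pi(f)\le17A\,I_\pi(f)$. Apply this to $(u-z)_+^2$ and $(u-z)_-^2$, where $z$ is a median of $u$, to obtain

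$$\operatorname{Var}_\pi(u)\le17A\sum_m\pi\big((\nabla_mu)^2\big).$$

Rothaus's inequality [20] states that $\operatorname{Ent}_\pi(u^2)\le\operatorname{Ent}_\pi((u-\pi(u))^2)+2\operatorname{Var}_\pi(u)$. Combined with (5.1), it gives $\Lambda(\pi)\le46A$. Now use (2.2).

(b) For $0\le s\le1$, $\psi''(s)$ is the variance of $H$ under the probability proportional to $e^{sH}\sigma$. Condition on the spins outside an independent set of at least $d/\chi$ sites. By (2.1), the remaining spins are independent, and each equals zero with probability in $[c,1-c]$. Hence $\psi''(s)\ge cd\varepsilon^2$.

Let $E=\{w>1\}$. After adjusting $c$,

$$\sigma(E)+\pi(E^c)=\sum_x\min(\sigma(x),\pi(x))\le\sigma(\sqrt w)=e^{\psi(1/2)-\psi(1)/2}\le e^{-cd\varepsilon^2}.$$

Take $f=\mathbf 1_E$. A stationary run of $K$ of length $N$ visits $E$ with probability at most $N\sigma(E)$. □

**REMARK 5.1.** In (b) the run never visits $E$, so dividing by the sum of the weights does not help. For a sufficiently small fixed $\varepsilon$ on a graph of subexponential growth, importance sampling needs exponentially many steps to estimate $\pi(E)$. The Metropolis estimate reaches any fixed accuracy in $O(d)$ steps.

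## 6. Trees

In this section spins take the values $\pm1$, and a move flips one spin. We use three standard facts [9], [13]:

- The constant $\Lambda$ of a product measure is the largest of the constants of its factors.
- Multiplying a measure by a density with values in $[a,b]$ changes $\Lambda$ by a factor of at most $b/a$.
- Every $u$ satisfies $\operatorname{Var}_\nu(u)\le\Lambda(\nu)\sum_m\nu((\nabla_mu)^2)$.

**LEMMA 6.1.** *Let $\nu(x,y)=\nu_0(x)\prod_e\nu_e(y_e\mid x)$ be positive, where the $y_e$ are disjoint blocks of spins. Suppose that each $\nu_e(\cdot\mid x)$ depends on at most $C_0$ coordinates of $x$, and that each coordinate affects at most $C_0$ blocks. Suppose also that all the ratios $\nu_e(y_e\mid x)/\nu_e(y_e\mid x')$, and the constants $\Lambda(\nu_0)$ and $\Lambda(\nu_e(\cdot\mid x))$, are at most $C_0$. Then $\Lambda(\nu)$ is bounded in terms of $C_0$ alone.*

*Proof.* Here $C$ depends only on $C_0$. Put $F(x)=\nu(f\mid x)$. The chain rule for entropy and the product property give

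$$\operatorname{Ent}_\nu(f)\le C_0I_{\nu_0}(F)+C_0I_\nu(f).$$

Fix a coordinate $v$ of $x$, and let $x'$ be $x$ with that spin flipped. Let $W$ be the set of sites in the blocks affected by $v$. Average $f$ over all other blocks, and write the result as $u(x,y_W)^2$ with $u\ge0$. The law of those other blocks depends on neither $x_v$ nor $y_W$. By convexity, $I_{\nu,m}(u^2)\le I_{\nu,m}(f)$ for $m\in W\cup\{v\}$.

Let $\|\cdot\|_x$ be the $L^2$ norm for the conditional law of $y_W$, and let $z$ be the conditional mean of $u(x,\cdot)$. Then $\sqrt{F(x)}=\|u(x,\cdot)\|_x$, and the norms at $x$ and $x'$ are comparable. So

$$\begin{aligned}\big|\sqrt{F(x')}-\sqrt{F(x)}\big|&\le\|u(x',\cdot)-z\|_{x'}+\|u(x,\cdot)-z\|_x\\&\le C\|u(x',\cdot)-u(x,\cdot)\|_x+C\|u(x,\cdot)-z\|_x .\end{aligned}$$

Square, apply the variance inequality to the last term, and average over $x$. This gives

$$I_{\nu_0,v}(F)\le C\sum_{m\in W\cup\{v\}}I_{\nu,m}(f).$$

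Sum over $v$. Each block is counted at most $C_0$ times. □

**EXAMPLE 6.2.** Place independent fair spins $s_u$ at the vertices of a square grid. On each edge $e=\{u,u'\}$ place the spin $r_e=s_us_{u'}\xi_e$, where the $\xi_e$ are independent signs of mean $\vartheta\in(0,1)$. By Lemma 6.1, $\Lambda(\sigma)$ is bounded independently of the size of the grid, so Theorem 1.1 applies.

Conditioned on $r_e=1$ for all $e$, the spins $s$ form an Ising model with coupling $\tanh^{-1}\vartheta$. For $\vartheta$ near one this is a low-temperature model. Thus Theorem 1.1 covers systems whose conditioned measures mix slowly.

A strong field on the $r_e$ has a similar effect to this conditioning. To prove Theorem 1.3, we use trees to amplify a very weak field into one of constant strength.

*Proof of Theorem 1.3.* There is $c_0>0$ such that, for every large even $L$, some cubic graph on $L$ vertices has at least $c_0L$ edges across every bisection [5]. Put $\zeta=2^{(1-\delta)/2}$. Choose $\theta$, then $z_*\in(0,1/2]$, then an integer $P\ge2$, so that

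$$\zeta<2\theta<\sqrt2,\qquad2\theta\ge\zeta(1+\theta^2z_*^2),\qquad c_0P\theta^3z_*\ge1 .$$

Put $\Delta=3P$. Choose an integer $\ell\ge2$ with $\Delta^{1/\ell}\le e^\omega$, and put $\vartheta=\theta^{1/\ell}$. Constants below may depend on these choices. They do not depend on the large integer $D$.

*The base chain.* A *wire* is a directed path of $\ell$ edges, along which each spin is the previous spin times an independent sign of mean $\vartheta$. Its two ends have correlation $\theta$.

Take a cubic graph as above with $L=2^{\lceil\delta D\rceil}$ vertices, carrying independent fair spins $s_u$. Replace each edge $\{u,u'\}$ by $P$ copies of the following structure.

1. Run a wire from $s_u$ to a new spin $a$, and a wire from $s_{u'}$ to a new spin $a'$.
2. Add a spin $r$, equal to $aa'$ times an independent sign of mean $\vartheta$. Join $a,a',r$ in a triangle.
3. Make $r$ the root of a complete binary tree of depth $D$, each of whose edges is a wire directed away from $r$.

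Let $\sigma$ be the joint law of all the spins, and let $K$ be its Gibbs sampler. The degrees are at most $\Delta$. The law $\sigma$ is a product of factors on edges and triangles, each bounded above and below. So $K$ is local, with $\kappa$ independent of $D$. The number of sites satisfies

$$d\asymp L2^D\asymp2^{(1+\delta)D}.$$

Contracting the triangles gives a graph of degree at most $\Delta$ with every edge subdivided into $\ell$ parts. Hence $|B(v,r)|\le G\Delta^{r/\ell}\le Ge^{\omega r}$ for a constant $G$.

*The log-Sobolev inequality.* Martinelli, Sinclair and Weitz [18, Theorems 1.1 and 1.2] consider the Ising model on a complete $b$-ary tree with coupling $J$ satisfying $b\tanh^2J<1$. They prove that, for any boundary condition, the log-Sobolev constant of the rate-one Gibbs sampler is bounded below independently of the depth. Take $b=2$ and $\tanh J=\theta$, and give each leaf one boundary child of each sign. The resulting measure is the free Ising measure $\nu_D$. Thus $\sup_D\Lambda(\nu_D)<\infty$.

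First retain only the spins $s$ and the nodes of the binary trees. Given $s$, the trees are independent. Each has density $1+\theta's_us_{u'}r$ with respect to $\nu_D$, where $\theta'=\vartheta^{2\ell+1}\in[\theta^3,1)$. Lemma 6.1 bounds the constant $\Lambda$ of this marginal.

Given the retained spins, the others split into independent blocks of at most $2\ell$ sites. These are the interiors of the tree wires and the pairs of input wires. Each block depends on at most three retained spins, and its conditional probabilities are bounded below. A second application of Lemma 6.1 bounds $\Lambda(\sigma)$. Hence $\alpha(K)\ge1/(Ad)$ for a constant $A$.

*The field.* Let $H$ be $\varepsilon=\zeta^{-D}$ times the sum of the spins at the leaves. Since $d^{-1/2+\delta}\asymp\zeta^{-D}2^{\delta^2D}$, we have

$$\|\Phi\|=e\varepsilon\le d^{-1/2+\delta}$$

for large $D$.

Consider a tree node at height $j$ with spin $y$. Given $y$, the expected weight of the leaves below it is proportional to $1+z_jy$, where

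$$z_0=\tanh\varepsilon,\qquad z_{j+1}=\frac{2\theta z_j}{1+\theta^2z_j^2}.$$

This map is increasing on $[0,1]$, so $z_{j+1}\ge\zeta\min(z_j,z_*)$. Since $\zeta^Dz_0\ge1/2\ge z_*$, we get $z_D\ge z_*$.

*The bottleneck.* Under $\pi$, the marginal law of $s$ is proportional to

$$\prod_{\{u,u'\}}(1+\theta'z_Ds_us_{u'})^P,$$

where the product runs over the edges of the cubic graph. This is a zero-field Ising model with coupling at least $P\theta^3z_*\ge1/c_0$. A configuration with $\sum_us_u=0$ has at most $e^{-2L}$ times the weight of the all-plus configuration. Therefore

$$\pi\Big(\sum_us_u=0\Big)\le2^Le^{-2L}\le e^{-L}.$$

Let $f=\operatorname{sign}\sum_us_u$, with $\operatorname{sign}0=0$. Then $\mu=0$ and $\operatorname{Var}_\pi(f)\ge1-e^{-L}$. Since $L$ is even, a single move changes $f$ only by entering or leaving the set $\{f=0\}$. So $\mathcal E_M(f,f)\le e^{-L}$, and $\operatorname{gap}(M)\le2e^{-L}$.

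A stationary run of length $N$ avoids $\{f=0\}$ with probability at least $1-Ne^{-L}$, and in that case $|\hat\mu_M|=1$. Finally, $L\asymp d^{\delta/(1+\delta)}$, so $2e^{-L}\le\exp(-d^{\delta/2})$ for large $D$. □

**REMARK 6.3.** (a) In this construction $A$ and $\kappa$ depend on $\omega$. Some such dependence is necessary, because Theorem 1.1 allows exponential growth at rate $c/A$.

(b) The lower bound on the rates $k_m$ is used throughout. Theorem 1.1 makes no claim for systems with hard constraints, or for base chains of which only the spectral gap is known.
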